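# Sharp limits for quasi-Newton methods that read few Hessian entries

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized low-rank quasi-Newton method of Duan and Lyu reads the diagonal and $k$ columns of the Hessian per iteration. It halves its error in $O(\tau/\mu)$ iterations, where $\mu$ is the curvature and $\tau$ bounds the trace of the Hessian outside its top few eigenvalues. We study how far this can be improved on convex quadratics.

Over all randomized algorithms, the optimal count is $(\tau/(k\mu))^{1/3}$ up to logarithmic factors. It becomes $(\tau/(\sqrt m\,\mu))^{2/5}$ if each iteration may read $m$ arbitrary entries. The lower bounds assume that the budget is at least a fixed power of this count, yet too small to read the whole Hessian in that time. The upper bounds assume that it covers the initial low-rank factorization.

The main step is a lower bound for mixed access. In dimension $q\ge\kappa^{14}$, an algorithm that adaptively reads a small constant fraction of all entries still needs $\Omega(\sqrt\kappa)$ matrix-vector products to solve a system of condition number $\kappa$. We also find the optimal rate of methods that overestimate the Hessian from the entries just read, when $\tau/\mu$ is at least twice the dimension and the budget is at most a small fraction of the Hessian.

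## 1. Introduction

Let $f:\mathbb R^N\to\mathbb R$ be a smooth function to be minimized. Gradient descent, Newton's method, and many methods between them can be written as

$$\theta_{n+1}=\theta_n-B_n^{-1}\nabla f(\theta_n).\tag{1}$$

The Randomized Low-rank Quasi-Newton method (RLQN) of Duan and Lyu [9] builds $B_n$ from only $(k+1)N$ Hessian entries. It runs $k$ steps of randomly pivoted Cholesky (RPC) [3] and adds a multiple of the identity. For convex $f$ this gives $B_n\succeq\nabla^2f(\theta_n)$.

Suppose that near a minimizer the Hessian is at least $\mu I$, and that its eigenvalues after the $r$ largest sum to at most $\tau$. For $k$ large enough in terms of $r$, [9, Thm. 2] gives a contraction factor $1-\Omega(\mu/\tau)$. One could hope to improve this by choosing a better overestimate, by reading other entries than columns, or by abandoning the form (1). We quantify each possibility.

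**Entries together with gradients.** On a quadratic, a gradient is a matrix-vector product, so a lower bound must handle two kinds of access at once. They do reinforce each other: after reading one principal block, an algorithm can multiply by the Schur complement of that block using two gradients. The usual lower bounds for products rely on rotation invariance, which entry queries destroy. The usual lower bounds for entries hide combinatorial structure, which exact products can expose.

We instead follow the posterior mean of the solution for a Gaussian Hessian. A resolvent identity shows that the part of this vector on which the Hessian is still unknown has bounded mean square. A second argument shows that the increments of the posterior mean lie largely in that unknown part, even when entries are chosen adaptively. Hence the squared norm of the posterior mean grows by only $O(1)$ per gradient, apart from a small total contribution of the entries.

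**Notation.** We write $[\![A]\!]_r$ for the best rank-$r$ approximation of $A\succeq0$, and $\operatorname{dist}(\theta)$ for the distance from $\theta$ to $\arg\min f$. The space of vectors supported on $F$ is $\mathbb R^F$. The map $\operatorname{clip}_\beta$ truncates a number, or each coordinate of a vector, to $[-\beta,\beta]$. The letters $c,C$ denote positive absolute constants.

**Related works and Contribution.** Table 1 compares the bounds.

| Methods | Hessian access per iteration | Iterations to halve the error |
|---|---|---|
| RLQN [9] | diagonal, $k$ columns | $O(\tau/\mu)$ |
| Best overestimating rule (Thm. 1) | diagonal, $k$ columns | $\tilde\Theta(\tau/(k\mu))$ |
| Best overestimating rule (Thm. 1) | $m$ entries | $\tilde\Theta(\tau/(\sqrt m\mu))$ |
| Best algorithm (Thm. 3) | diagonal, $k$ columns | $\tilde\Theta\big((\tau/(k\mu))^{1/3}\big)$ |
| Best algorithm (Thm. 3) | $m$ entries | $\tilde\Theta\big((\tau/(\sqrt m\mu))^{2/5}\big)$ |

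Table 1: Complexity on convex quadratics, in the parameter ranges of the cited theorems. The tilde hides logarithms of the dimension and the condition number.

With gradients alone, the $\sqrt\kappa$ lower bound is classical for deterministic methods [16]. Randomized lower bounds are due to Simchowitz [18], whose deformed Wigner instance is the closest precursor of ours, and to [2, 4, 7]. A cube-root law under a trace bound appears for gradient methods in [13]. Lower bounds with entries alone appear in [1, 12]. The tradeoffs in [20] count full Hessians, one of which solves a quadratic. Upper bounds for general overestimates are developed in [10]. We know of no earlier lower bound that allows gradients together with a constant fraction of adaptively chosen entries.

Our contributions are the following:

- *A lower bound for linear systems with both entry and product access*, for all randomized algorithms in exact arithmetic and polynomially large dimension (Thm. 2).
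- *The optimal exponents $1/3$ and $2/5$* in the corresponding range of parameters (Thm. 3).
- *The optimal rate of overestimating rules*, by a graph coloring argument that does not need large dimension (Thm. 1).
- *A nonconvex example on which RLQN cycles* (Sec. 4).

The upper bounds serve to show sharpness and are assembled from known ideas: Nyström sampling [15], implicit use of a sampled block [8, 17], and coordinate descent after RPC [14].

## 2. Statement of the model and the algorithm

In one *iteration*, an algorithm chooses a point, receives $f$ and $\nabla f$ there, and reads part of the Hessian. It may choose what to read adaptively, randomize, remember everything, and compute without limit. We consider two budgets, each with a *width* $w$ and an *exponent* $p$:

- **Columns:** the diagonal and $k\ge1$ columns. Here $w=k$ and $p=1/3$.
- **Entries:** any $m\ge N$ entries. Here $w=\sqrt m$ and $p=2/5$.

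Throughout, $N\ge3$ and

$$K:=\frac{\tau}{w\mu},\qquad k_0:=r^2+2r .$$

The following method attains our upper bound on a quadratic with Hessian $A$.

**Algorithm 1** Sample and eliminate

1. Run $k_0$ steps of RPC. Let $S$ be the pivots and $d_1,\dots,d_N$ the residual diagonal.
2. Set $\lambda=\mu(K\log N)^{2p}$. Put each $i$ in $J$ independently with probability $\pi_i=\min\{1,8\log(8N)d_i/\lambda\}$.
3. Set $T=S\cup J$ and read $A_{TT}$, over as many iterations as needed.
4. Write $\theta=(\xi,\eta)$ with $\xi=\theta_T$. Run conjugate gradients on $\phi(\eta)=\min_\xi f(\xi,\eta)$, starting from the $\eta$-part of $\theta_0$. Output the last $\eta$ with a minimizing $\xi$.

## 3. Main results

The parameters below are known to the algorithm and satisfy $r\ge1$ and $\tau\le L$. Appendix B compares the assumptions with those of [9].

**A1 (Approximately low-rank quadratic)** *The function $f(\theta)=\frac12\theta^TA\theta-b^T\theta$ is bounded below, the nonzero eigenvalues of $A$ lie in $[\mu,L]$, and $\operatorname{tr}(A-[\![A]\!]_r)\le\tau$.*

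**A2 (Strong convexity)** *A1 holds and $A\succeq\mu I$.*

**A3 (Budget for RPC)** *We have $k\ge2k_0$ for columns, or $m\ge2(k_0+1)N$ for entries.*

We begin with methods of the form (1). An *overestimating rule* is a randomized procedure that sees $A$ only through the Hessian budget of one iteration and returns a matrix $B$. It must satisfy $B\succeq A$ almost surely for every $A$ allowed by A2. For each fixed value of the gradient, RLQN is such a rule.

**Theorem 1 (Optimal rate of overestimating rules)** *Suppose $\tau\ge2N\mu$ and $w\le N/4$.*

**(i)** *There are a quadratic satisfying A2 and a point $\theta_0\ne\theta_*$ with the following properties. If the $B_n$ in (1) come from independent runs of any one overestimating rule, then*
$$\mathbb E\|\theta_n-\theta_*\|\ge(1-8/K)^n\|\theta_0-\theta_*\|.$$
*If a new rule may be chosen at each step, depending on the past and the current gradient, then almost surely*
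$$\|\theta_n-\theta_*\|\ge(1-\sqrt{8n/K})\,\|\theta_0-\theta_*\|.$$

**(ii)** *Under A3, there is a rule that on every quadratic satisfying A2 gives*
$$\mathbb E[f(\theta_n)-\min f]\le\big(1-\tfrac1{64K}\big)^n(f(\theta_0)-\min f).$$

Thus better overestimates can gain a factor of order $k$ over the bound for RLQN. With $kN$ freely placed entries they can gain a factor of order $\sqrt{kN}$, and no more.

To treat all algorithms we need the following, which is our main result.

**Theorem 2 (Entries do not replace products)** *There is an absolute constant $C_0$ such that the following holds. Let $\kappa\ge20$, $q\ge\kappa^{14}$, and $b=(1,\dots,1)^T/\sqrt q\in\mathbb R^q$. Consider a randomized algorithm that makes at most $n\ge1$ exact queries $v\mapsto Av$ and reads at most $M$ entries of $A$, adaptively and in any order. Then there is a matrix $I\preceq A\preceq\kappa I$ on which its output $\theta$ satisfies*
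$$\mathbb P\Big(\|\theta-A^{-1}b\|\le\tfrac12\|A^{-1}b\|\Big)\le C_0\Big(\frac n{\sqrt\kappa}+\frac{\sqrt M}q\Big).$$

Either resource suffices alone: Chebyshev iteration succeeds with $O(\sqrt\kappa)$ products, and $q^2$ entries determine $A$. By Theorem 2, one of these two costs must be paid up to a constant factor.

**Theorem 3 (Optimal iteration complexity)**

**(i)** *Suppose that $C\le K\le w^{1/12}$. Suppose also that $K^p\le N/k$ for columns, or $K^p\le N^2/m$ for entries. For every randomized algorithm making at most $cK^p$ iterations from $\theta_0=0$, there is a quadratic satisfying A1 on which its output obeys*
$$\mathbb P\big(\operatorname{dist}(\theta)\le\tfrac12\operatorname{dist}(\theta_0)\big)\le\tfrac14 .$$
*If $\tau\ge2N\mu$, the quadratic can be taken to satisfy A2.*

**(ii)** *Suppose A1 and A3 hold, $K\ge1$, and $0<\varepsilon\le1/2$. With probability at least $5/8$, Algorithm 1 reaches $\operatorname{dist}(\theta)\le\varepsilon\operatorname{dist}(\theta_0)$ within $O\big((K\log N)^p\log\frac{L}{\mu\varepsilon}\big)$ iterations.*

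The second hypothesis in (i) is necessary up to constants, since otherwise the whole Hessian can be read sooner. The restriction $K\le w^{1/12}$ comes from the dimension in Theorem 2. We do not prove that the exponents remain optimal beyond it.

## 4. Example: A nonconvex cycle

The global theorem [9, Thm. 1] assumes $B_n\succeq\nabla^2f(\theta_n)$. RLQN need not meet this hypothesis on nonconvex functions, because RPC can finish without noticing that the Hessian is indefinite.

**Proposition 4** *For every $k\ge1$ there is a coercive function on $\mathbb R^{k+2}$, with Lipschitz gradient and Hessian, on which RLQN from a suitable start alternates between two nonstationary points with probability one.*

**Proof** Let $0\le\psi\le1$ be smooth, compactly supported, and equal to $1$ on $[-1,1]^2$. For $u\in\mathbb R^k$ set
$$f(u,x,y)=\tfrac12\|u\|^2+xy\,\psi(x,y)+(x^2+y^2)(1-\psi(x,y)).$$
Take Lipschitz constants $L,L_H\ge1$ for the gradient and Hessian, and put $t=1/(4\sqrt2L_H)$. At $\theta=\pm(0,t,t)$ the gradient is $\theta$ and the Hessian is $I_k\oplus\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

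RPC picks the $k$ unit pivots and returns $I_k\oplus0$ with zero residual diagonal, so the safeguard in [9, Alg. 3] is not triggered. The multiple of the identity added by [9, Alg. 1] is $\min\{L,\sqrt{L_H\|\theta\|}\}=1/2$. The next iterate is therefore $\theta-2\theta=-\theta$. ■

## References

[1] R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, and D. P. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. arXiv:2305.05826, 2023.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[3] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 78:995–1041, 2025.

[4] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

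[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[6] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. Preprint, 2026.

[8] M. Dereziński, C. Musco, and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.

[9] D. Duan and H. Lyu. A fast and efficient randomized quasi-Newton method.

[10] D. Duan and H. Lyu. Regularized overestimated Newton. arXiv:2509.21684, 2025.

[11] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Ann. of Math.*, 162, 2005.

[12] M. Fernández, D. P. Woodruff, and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019.

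[13] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.

[14] J. Lok and E. Rebrova. Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations. Preprint, 2025.

[15] C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.

[16] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] A. Rudi, L. Carratino, and L. Rosasco. FALKON: An optimal large scale kernel method. *NeurIPS*, 2017.

[18] M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. Preprint, 2018.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[20] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

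# Supplementary Material

## Appendix A. Details on the algorithm

Write $A=Y^TY$, where $Y$ has full row rank and columns $y_1,\dots,y_N$. Under A1 we have $YY^T\succeq\mu I$, and $2(f(\theta)-\min f)=\|Y(\theta-\theta_*)\|^2$ for any minimizer $\theta_*$.

Let $\Pi_T$ be the projector onto the orthogonal complement of $\{y_i:i\in T\}$. Minimizing $f$ over the coordinates in $T$ replaces $Y(\theta-\theta_*)$ by its image under $\Pi_T$. This minimization needs only $A_{TT}$ and one gradient.

RPC adds pivots to $S$ one at a time, with probabilities proportional to $d_i=\|\Pi_Sy_i\|^2$, and stops early if these all vanish. It reads only the diagonal and the pivot columns. By [3, Thm. 5.1] with $\varepsilon=1$, any $2r+r^2\log2$ or more steps give $\mathbb E\sum_id_i\le2\operatorname{tr}(A-[\![A]\!]_r)$. So after $k_0$ steps,

$$\mathbb E D\le2\tau,\qquad D:=\textstyle\sum_id_i.\tag{2}$$

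## Appendix B. Discussion on assumptions

**(A1)** This class combines the trace condition of [9, A2] with the flat minima allowed in [9, A3] and [10]. The lower bounds extend to every larger class of objectives, with any Lipschitz constant for the Hessian. The upper bounds are proved only for quadratics. They count iterations, and their arithmetic cost may exceed that of RLQN.

**(A2)** A quadratic satisfying [9, A2] satisfies our A2 with $\tau=\rho L$. Conversely, if $\tau<L$, our strongly convex hard instances satisfy [9, A2] with $\rho=\tau/L$ after one decoupled coordinate of curvature $L$ is added. That coordinate does not affect the proofs.

Under A1, Theorem 3(i) applies to $m=kN$ entries with $k$ fixed and $N$ large. Its strongly convex version also needs $wK\ge2N$, which forces $w\ge N^{12/13}$. Theorem 1 has no such restriction.

**(A3)** This is used only in the upper bounds, to obtain (2).

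## Appendix C. Preliminary lemmas

We use the matrix Chernoff bound [19] in the following form. If $Z_i\succeq0$ are independent matrices of size at most $N$, with $\|Z_i\|\le1/a$ and $\sum_i\mathbb EZ_i=I$, then $\sum_iZ_i\succeq I/2$ with probability at least $1-Ne^{-a/8}$.

Let $\mathcal N$ be a subspace of the symmetric $q\times q$ matrices. Choose an orthogonal basis $(\Delta_\alpha)$ of it with $\|\Delta_\alpha\|_F^2=2/q$, and independent standard normals $g_\alpha$. Define

$$W_{\mathcal N}=\sum_\alpha g_\alpha\Delta_\alpha,\qquad \mathcal S_{\mathcal N}[B]=\sum_\alpha\Delta_\alpha B\Delta_\alpha,\qquad \|y\|_{\mathcal N}^2=\mathbb E\|W_{\mathcal N}y\|^2=\sum_\alpha\|\Delta_\alpha y\|^2 .$$

When $\mathcal N$ is the whole space, $W_{\mathcal N}$ is a GOE matrix $X$, with off-diagonal variance $1/q$. The following facts are standard; see [6] for (G1) and for Gaussian concentration.

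- **(G1)** $\mathbb P(\|X\|\ge2+t)\le2e^{-qt^2/4}$ for $t>0$.
- **(G2)** If a real function $F$ is $\Lambda$-Lipschitz in the Frobenius norm, then $F=F(W_{\mathcal N})$ satisfies $\operatorname{Var}F\le2\Lambda^2/q$ and $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2\Lambda^2/q}$. In particular, $\operatorname{Cov}(W_{\mathcal N}y)\preceq\frac2q\|y\|^2I$ and $\|y\|_{\mathcal N}^2\le2\|y\|^2$.
- **(G3)** A $\Lambda$-Lipschitz function on $\mathbb R$, applied spectrally to symmetric matrices, is $\Lambda$-Lipschitz in the Frobenius norm.
- **(G4)** Suppose linear functionals of $X$ are revealed one at a time, each chosen from the earlier answers. Given the answers, $X$ minus its conditional mean has the law of $W_{\mathcal N}$, where $\mathcal N$ is the common kernel of the functionals. This follows by induction from the independence of orthogonal Gaussian components.

The next lemma shows that the rows of $W_{\mathcal N}$ behave almost as if they were constrained separately. For $\Omega\subset[q]^2$, write $\Omega(i)=\{j:(i,j)\in\Omega\}$.

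**Lemma 5** *Let $q\ge4$ and $d\ge1$. Let $\Omega\subset[q]^2$ be symmetric, and let $V\subset\mathbb R^q$ be a subspace of dimension at most $d$. Let $\mathcal N$ consist of the symmetric matrices that vanish on $\Omega$ and annihilate $V$. There are sets $F_i\subset[q]$ with $\sum_i|F_i|\le7dq^{3/2}$ such that, for all $y$,*
$$\|y\|_{\mathcal N}^2\ge\frac1{2q}\sum_{i=1}^q\operatorname{dist}^2\big(y,\,V+\mathbb R^{\Omega(i)\cup F_i}\big)-\frac{4d}{\sqrt q}\|y\|^2 .$$

**Proof** Let $a_1,\dots,a_q\in\mathbb R^d$ be the rows of a matrix whose columns span $V$. Let $J\subset[q]$ have size $s=\lceil\sqrt q\rceil$. Call a pair $(i,j)\notin\Omega$ with $i\notin J$ *good* if there is a vector $c_{ij}$, supported on $J\setminus\Omega(j)$, such that $\|c_{ij}\|\le1$ and $e_i-c_{ij}\perp V$. Otherwise call it *bad*.

We count bad pairs by the exchangeability argument of [5]. Fix $j$, and replace $a_l$ by zero for $l\in\Omega(j)$. For a set $J'$ of size $s+1$, let $P$ be the orthogonal projector onto the column space of the matrix with rows $(a_l)_{l\in J'}$. Then $a_i=\sum_lP_{il}a_l$. If $P_{ii}\le1/2$, this expresses $a_i$ through the other rows with coefficients of squared norm $P_{ii}/(1-P_{ii})\le1$. Since $\operatorname{tr}P\le d$, at most $2d$ indices have $P_{ii}>1/2$.

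Hence, for uniform $J$ and uniform $i\notin J$, the pair $(i,j)$ is bad with probability at most $2d/(s+1)$. We may therefore fix $J$ with at most $2dq^{3/2}$ bad pairs. Set $F_i=[q]$ for $i\in J$, and otherwise
$$F_i=J\cup\{i\}\cup\{j:(i,j)\text{ is bad}\}.$$
These sets have total size at most $sq+q(s+1)+2dq^{3/2}\le7dq^{3/2}$.

Let $\mathcal N'\supset\mathcal N$ be obtained by requiring only the rows outside $J$ to annihilate $V$. Fix $i\notin J$, and let $h$ be the component of $y$ orthogonal to $V+\mathbb R^{\Omega(i)\cup F_i}$. Define
$$Z=\sum_{j:\,h_j\ne0}h_j\,e_j(e_i-c_{ij})^T,\qquad\Delta=Z+Z^T.$$
The nonzero rows of $Z$ lie in the support of $h$, and its nonzero columns lie in the disjoint set $J\cup\{i\}$. Every row of $Z$ annihilates $V$. Row $i$ of $Z^T$ is $h^T$, which also annihilates $V$, and the other nonzero rows of $Z^T$ lie in $J$. By construction $\Delta$ vanishes on $\Omega$. Thus $\Delta\in\mathcal N'$.

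Moreover, $\|\Delta\|_F^2\le4\|h\|^2$ and $(\Delta y)_i=\|h\|^2$. If $h\neq0$, taking a multiple of $\Delta$ as a basis element gives
$$\mathbb E(W_{\mathcal N'}y)_i^2\ge\frac2q\,\frac{(\Delta y)_i^2}{\|\Delta\|_F^2}\ge\frac{\|h\|^2}{2q}.$$
Summing over $i$ bounds $\|y\|_{\mathcal N'}^2$ from below by the first term of the claim. Finally, $\mathcal N$ has codimension at most $ds$ in $\mathcal N'$, and each omitted basis element contributes at most $2\|y\|^2/q$. ■

## Appendix D. Proof of the optimal rate of overestimating rules

**Proof of Theorem 1(i)** Let $u=(1,\dots,1)^T/\sqrt N$ and $a=(\tau-N\mu)/(N-1)$, so that $a\ge\tau/(2N)$. Take
$$A=\mu I+a(I-uu^T),\qquad b=0,\qquad\theta_0=u.$$
For a partition $\mathcal P$ of $[N]$ into at most $2w$ classes, define
$$A_{\mathcal P}=\mu I+a\Big(\sum_{U\in\mathcal P}\mathbf 1_U\mathbf 1_U^T-uu^T\Big).$$
By Cauchy–Schwarz, $\sum_U\mathbf 1_U\mathbf 1_U^T\succeq\frac N{2w}uu^T$. Since $N\ge4w$,

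$$A_{\mathcal P}\succeq\mu I+\frac{\tau}{8w}uu^T.\tag{3}$$

The matrices $A$ and $A_{\mathcal P}$ all have trace $\tau\le L$, so all satisfy A2. Each $A_{\mathcal P}$ agrees with $A$ on the diagonal and between different classes.

Run a rule on $A$, and view the off-diagonal entries it reads as a graph. With $k$ columns, this graph can be colored with $k+1\le2w$ colors. With $m$ entries, its chromatic number $\chi$ satisfies $\binom\chi2\le m$, so again $\chi\le2w$. Let $\mathcal P$ be the partition into color classes. With the same random seed, the rule returns the same $B$ on $A_{\mathcal P}$ as on $A$. There are finitely many partitions, so almost surely $B\succeq A_{\mathcal P}$. By (3),

$$\mu\,u^TB^{-1}u\le8/K.\tag{4}$$

For independent runs of one rule, let $G=A^{1/2}\,\mathbb E[B^{-1}]\,A^{1/2}$. Then $0\preceq G\preceq I$, and $u^TGu\le8/K$ because $Au=\mu u$. Independence and Jensen's inequality give
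$$\mathbb E\|\theta_n\|\ge u^T\mathbb E\theta_n=u^T(I-G)^nu\ge(1-8/K)^n.$$

For changing rules, (4) still holds almost surely at each step. Write $g_t=\nabla f(\theta_t)$. Since $B_t\succeq A$, we have $g_t^TB_t^{-1}g_t\le2(f(\theta_t)-f(\theta_{t+1}))$. These terms sum to at most $2f(\theta_0)=\mu$. By Cauchy–Schwarz,
$$|u^T(\theta_n-\theta_0)|\le\sum_{t<n}(u^TB_t^{-1}u)^{1/2}(g_t^TB_t^{-1}g_t)^{1/2}\le\sqrt{8n/K}.\qquad■$$

**Proof of Theorem 1(ii)** Run $k_0$ steps of RPC. Draw $\ell$ independent indices with probabilities $d_i/D$, where $\ell=\lceil k/2\rceil$ for columns and $\ell=\lfloor\sqrt m\rfloor$ for entries. Let $T$ consist of $S$ and these indices. By A3, $A_{TT}$ can be read within the budget.

Let $H_T$ be $(A_{TT})^{-1}$ padded with zeros, and set $B^{-1}=\frac12(H_T+L^{-1}I)$. Both $H_T$ and $L^{-1}I$ are at most $A^{-1}$, so $B\succeq A$.

Let $v$ lie in the range of $\Pi_S$. Projecting it away from one sampled vector $\Pi_Sy_i$ lowers $\|v\|^2$ on average by $\sum_i\langle y_i,v\rangle^2/D\ge\mu\|v\|^2/D$. Applying $\Pi_T$ does at least as well as $\ell$ such projections in succession.

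By (2), $D\le4\tau$ with probability at least $1/2$. In that case $\ell\ge w/2$ gives $(1-\mu/D)^\ell\le1-\frac1{16K}$. So the step $-H_T\nabla f$ multiplies the expected gap by at most $1-\frac1{32K}$. The step $-\nabla f/L$ does not increase the gap, and convexity gives the claim for their average. ■

## Appendix E. Proof of the lower bound for entries and products

Put $\delta=\sqrt{5/\kappa}$, so that $q\ge\delta^{-28}$. By enlarging $C_0$, we may assume that $n\delta$ and $M/q^2$ are smaller than any fixed absolute constant. In particular, $\delta$ is small.

**The instance.** Let $X$ be a GOE matrix, $z=2+2\delta^2$, and $A=\delta^{-2}(zI-X)$. On the event $\mathcal G=\{\|X\|<2+\delta^2\}$ we have $I\preceq A\preceq\kappa I$. Apply the function $t\mapsto1/(z-\operatorname{clip}_{2+\delta^2}(t))$ spectrally to $X$, and call the result $R$. Set $x=Rb$. On $\mathcal G$, we have $R=(zI-X)^{-1}$ and $A^{-1}b=\delta^2x$.

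We always have $\frac15I\preceq R\preceq\delta^{-2}I$. By (G3), $R$ and $R^2$ are Lipschitz in $X$, with constants $\delta^{-4}$ and $2\delta^{-6}$. By orthogonal invariance, $\mathbb ER=sI$ and $\mathbb ER^2=\sigma^2I$ for scalars $s,\sigma>0$. With (G2), this gives

$$\mathbb E\|x\|^2=\sigma^2\le\delta^{-4},\qquad\operatorname{Var}\|x\|^2\le8\delta^{-12}/q.\tag{5}$$

**The filtration.** Fix the random seed of the algorithm, and stop it if it exceeds its budget. Queries to $A$ are equivalent to queries to $X$. Insert an idle product at the start and rename $n+1$ as $n$. The run then splits into rounds $t=1,\dots,n$, each consisting of one product followed by entry queries.

Let $\mathcal F_t$ be the information after round $t$, with $\mathcal F_0$ trivial. Write $\mathbb E_t$ for conditional expectation and $\hat x_t=\mathbb E_tx$. We include two further kinds of information in $\mathcal F_t$:

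- At the start of round $t$, we reveal $X\hat x_{t-1}$.
- At its end, we reveal every *heavy* row, meaning one in which the algorithm has so far requested more than $q/4$ entries.

Let $V_t$ be the span of all vectors multiplied by $X$ so far, and let $\Omega_t\subset[q]^2$ be the symmetric set of revealed entries. The space $V_t$ is $\mathcal F_{t-1}$-measurable, contains $\hat x_{t-1}$, and has dimension at most $d:=2n$. There are at most $8M/q\le q/4$ heavy rows. Hence $|\Omega_t|\le18M$, and $|\Omega_t(i)|\le q/2$ whenever row $i$ is not heavy.

By (G4), given $\mathcal F_t$, the matrix $W=X-\mathbb E_tX$ has the law of $W_{\mathcal N_t}$. Here $\mathcal N_t$ is the space of Lemma 5 for $(\Omega_t,V_t)$. We abbreviate $\mathcal S=\mathcal S_{\mathcal N_t}$ and $\|\cdot\|_t=\|\cdot\|_{\mathcal N_t}$, and define
$$\bar R=\mathbb E_tR,\qquad Q=\mathbb E_tR^2,\qquad\omega_t=q^{-1/2}+\mathbb E_t[(q+\|X\|)\mathbf 1_{\mathcal G^c}].$$
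By (G1), $\mathbb P(\mathcal G^c)\le2\exp(-q^{6/7}/4)$. Since $\mathbb E\|X\|^2\le q+1$, Cauchy–Schwarz gives $\mathbb E\omega_t\le Cq^{-1/2}$.

The first step is a conditional version of the resolvent equations for Gaussian matrices. The method, integration by parts followed by the Poincaré inequality, is that of [11].

**Lemma 6** *Let $H=zI-\mathbb E_tX-\mathcal S[\bar R]$. Then*
$$\|H\bar R-I\|\le C\delta^{-6}\omega_t,\qquad\|Q-\bar R^2-\bar R\,\mathcal S[Q]\,\bar R\|\le C\delta^{-10}\omega_t.\tag{6}$$
*Moreover, $s\le3$ and $\sigma^2\ge c/\delta$.*

**Proof** Gaussian integration by parts gives $\mathbb E_t[WR^j]=\sum_\alpha\Delta_\alpha\mathbb E_t[\partial R^j/\partial g_\alpha]$. On $\mathcal G$ we have $\partial R/\partial g_\alpha=R\Delta_\alpha R$ and $(zI-X)R^j=R^{j-1}$. Taking $j=1,2$, we obtain
$$I=(zI-\mathbb E_tX)\bar R-\mathbb E_t\big[\mathcal S[R]R\big]+\mathcal E_1,$$
$$\bar R=(zI-\mathbb E_tX)Q-\mathbb E_t\big[\mathcal S[R]R^2+\mathcal S[R^2]R\big]+\mathcal E_2,$$
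where $\mathcal E_j$ collects the discrepancies on $\mathcal G^c$. The Lipschitz bounds and $\sum_\alpha\|\Delta_\alpha\|_F^2\le q+1$ give $\|\mathcal E_j\|\le C\delta^{-2j-2}\omega_t$.

Next we replace $\mathcal S[R]$ and $\mathcal S[R^2]$ by their conditional means. For a fixed unit vector $v$,
$$e_i^T\mathcal S[B]v=\langle B,\Gamma_i\rangle,\qquad\Gamma_i=\mathbb E_t[(We_i)(Wv)^T].$$
By (G2) and Cauchy–Schwarz, $\|\Gamma_i\|\le2/q$, so $\|\Gamma_i\|_F^2\le4/q$. Apply (G2) to $\langle R^j,\Gamma_i\rangle$ and sum over $i$:
$$\mathbb E_t\|\mathcal S[R-\bar R]v\|^2\le8\delta^{-8}/q,\qquad\mathbb E_t\|\mathcal S[R^2-Q]v\|^2\le32\delta^{-12}/q.$$
The matrices $\mathcal S[\cdot]$ here are symmetric. Multiplying the replacement errors on the left by $v^T$ and using $\|R\|\le\delta^{-2}$ therefore yields
$$\|H\bar R-I\|\le C\delta^{-6}\omega_t,\qquad\|HQ-\mathcal S[Q]\bar R-\bar R\|\le C\delta^{-8}\omega_t.$$
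Multiply the second matrix on the left by $\bar R$, and use $\bar RH=(H\bar R)^T$ and $\|Q\|\le\delta^{-4}$. This proves (6).

At $t=0$ we have $\mathcal S[I]=(1+1/q)I$ and $\omega_0\le C\delta^{14}$. Then (6) reads
$$(1-s)^2=2\delta^2s+O(\delta^8),\qquad\sigma^2(1-s^2)=s^2+O(\delta^4).$$
Since $s\le\delta^{-2}$, the first equation gives $s\le3$, and then $|1-s|\le C\delta$. The second gives $\sigma^2\ge c/\delta$. ■

So the solution has mean square at least $c/\delta$. In contrast, the part of its posterior mean on which $X$ is still unknown stays bounded.

**Lemma 7** *For every $t\le n$, we have $\mathbb E\|\hat x_t\|_t^2\le C$.*

**Proof** Let $\xi=W\hat x_t$ and $\Gamma=\mathbb E_t[\xi\xi^T]$. Then $\operatorname{tr}\Gamma=\|\hat x_t\|_t^2$ and $\|\Gamma\|\le2\delta^{-4}/q$. Note that $\hat x_t=\bar Rb$ and $\hat x_t^T\mathcal S[Q]\hat x_t=\operatorname{tr}(Q\Gamma)$. Applying the second bound in (6) twice gives

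$$b^TQb\ \ge\ \operatorname{tr}(Q\Gamma)-C\delta^{-10}\omega_t\ \ge\ \operatorname{tr}\big(\mathcal S[Q]\,\bar R\Gamma\bar R\big)-C\delta^{-14}\omega_t.\tag{7}$$

We now bound $\mathcal S[Q]$ from below. The space $\mathcal N_t$ has codimension at most $dq$ in the space of symmetric matrices vanishing on $\Omega_t$. Computing in the coordinate basis of the latter,
$$\mathcal S[Q]=\frac1q\operatorname{diag}\Big(\sum_{j\notin\Omega_t(i)}Q_{jj}\Big)_{i\le q}+\frac1qQ^\circ-\Sigma.$$
Here $Q^\circ$ is $Q$ with the entries in $\Omega_t$ set to zero. The matrix $\Sigma\succeq0$ is a sum of at most $dq$ terms $\Delta Q\Delta$ with $\|\Delta\|_F^2=2/q$, so $\operatorname{tr}\Sigma\le2d\delta^{-4}$.

Let $P$ be the coordinate projector onto the rows that are not heavy. Then
$$\mathcal S[Q]\succeq\frac{\sigma^2}2P-\zeta I-\Sigma,\qquad\zeta:=\frac1q\sum_j|Q_{jj}-\sigma^2|+\frac{\|Q\|_F}q.$$
By Jensen's inequality and (G2) applied to $(R^2)_{jj}$, we have $\mathbb E\zeta\le C\delta^{-6}q^{-1/2}$.

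The heavy rows of $W$ vanish, so $\xi=P\xi$. Hence $\|\xi\|\,\|P\bar R\xi\|\ge\xi^T\bar R\xi\ge\|\xi\|^2/5$, which gives $\operatorname{tr}(P\bar R\Gamma\bar R)\ge\operatorname{tr}\Gamma/25$. Also $\|\bar R\Gamma\bar R\|\le2\delta^{-8}/q$. Insert these bounds in (7) and take expectations:
$$\sigma^2\ge\frac{\sigma^2}{50}\,\mathbb E\|\hat x_t\|_t^2-C\delta^{-14}q^{-1/2}-Cd\delta^{-12}q^{-1}.$$
The last two terms are $O(1)$, and $\sigma^2\ge1/25$. The claim follows. ■

It remains to compare the seminorm $\|\cdot\|_t$ with the Euclidean norm on the increments of $\hat x_t$. The difficulty is that the entries of round $t$ may be chosen to fit the increment of that same round.

**Lemma 8** *We have $\mathbb E\|\hat x_n\|^2\le C\big(n+\sigma^2\sqrt M/q\big)$.*

**Proof** *Step 1: truncation.* Set
$$\vartheta=(M/q^2+n^2q^{-1/2})^{1/2},\qquad\beta^2=\frac{\sigma^2}{\vartheta q},\qquad x'=\operatorname{clip}_\beta(x).$$
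The law of $x$ is invariant under orthogonal maps fixing $b$. Thus $x=\langle b,x\rangle b+\|x_\perp\|\upsilon$, where $\upsilon$ is uniform on the unit sphere of $b^\perp$ and independent of the two coefficients. Since $b_j^2=1/q$ and $\mathbb E\upsilon_j^4\le C/q^2$, (5) gives $\mathbb Ex_j^4\le C\sigma^4/q^2$. Consequently,
$$\mathbb E\|x-x'\|^2\le\beta^{-2}\sum_j\mathbb Ex_j^4\le C\vartheta\sigma^2.$$
Let $y_t=\hat x_t-\hat x_{t-1}$ and $u_t=\mathbb E_tx'-\mathbb E_{t-1}x'$. Then $\|u_t\|_\infty\le2\beta$. By orthogonality of martingale increments,

$$\sum_t\mathbb E\|y_t-u_t\|^2\le C\vartheta\sigma^2.\tag{8}$$

Since $\hat x_{t-1}\in V_t$, we have $\|y_t\|_t=\|\hat x_t\|_t$. Lemma 7, (G2) and (8) therefore give

$$\sum_t\mathbb E\|u_t\|_t^2\le C(n+\vartheta\sigma^2).\tag{9}$$

*Step 2: one row.* Fix $t$ and $i$, and put $U=[q]\setminus\Omega_{t-1}(i)$. For $v\in V_t$, let $\tilde v\in\mathbb R^U$ be the restriction of $\operatorname{clip}_{2\beta}(v)$ to $U$.

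The hyperplanes $v_j=\pm2\beta$ cut $V_t$ into at most $(2q+1)^d$ closed cells, and $v\mapsto\tilde v$ is affine on each. So all the vectors $\tilde v$ lie in a union of at most $(2q+1)^d$ subspaces of $\mathbb R^U$, each of dimension at most $d+1$. This family is determined by $\mathcal F_{t-1}$. Let $\gamma_{t,i}$ be the largest norm of the projection of $u_t$ onto one of its members.

For each unit vector $a$ determined by $\mathcal F_{t-1}$, Jensen's inequality and (G2) give
$$\mathbb E_{t-1}e^{\lambda\langle a,u_t\rangle}\le e^{\lambda^2\delta^{-8}/q}\qquad(\lambda\in\mathbb R).$$
A union bound over orthonormal bases of the subspaces yields
$$\mathbb E\gamma_{t,i}^2\le Cd^2\delta^{-8}(\log q)/q\le C.$$

Now let $F\subset[q]$ be any set, possibly depending on $u_t$. Clipping $v$ moves no coordinate farther from that of $u_t$, and afterwards each coordinate differs by at most $4\beta$. Hence, for all $v\in V_t$,
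$$\|(u_t-v)_{U\setminus F}\|^2\ \ge\ \|(u_t)_U-\tilde v\|^2-16\beta^2|F|\ \ge\ \|(u_t)_U\|^2-\gamma_{t,i}^2-16\beta^2|F|.$$
Take $F=(\Omega_t(i)\setminus\Omega_{t-1}(i))\cup F_i$, with $F_i$ from Lemma 5. The minimum of the left side over $v$ is then the squared distance appearing in that lemma.

*Step 3: summation.* Since $4d/\sqrt q\le1/4$, Lemma 5 and Step 2 give
$$\tfrac14\|u_t\|^2\le\|u_t\|_t^2+\frac1{2q}\sum_{(i,j)\in\Omega_{t-1}}u_{t,j}^2+\frac1{2q}\sum_i\gamma_{t,i}^2+\frac{8\beta^2}q\Big(|\Omega_t\setminus\Omega_{t-1}|+7dq^{3/2}\Big).$$
Consider the first round in which a pair $(i,j)$ is revealed. Given the information at the end of that round, the later squared increments $u_{t,j}^2$ have total mean at most $\beta^2$, because $|x_j'|\le\beta$. Therefore
$$\mathbb E\sum_t\sum_{(i,j)\in\Omega_{t-1}}u_{t,j}^2\le\beta^2\,\mathbb E|\Omega_n|\le18\beta^2M.$$
Summing over $t$ and using (9),
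$$\sum_t\mathbb E\|u_t\|^2\le C\Big(n+\vartheta\sigma^2+\frac{\beta^2}q\big(M+n^2q^{3/2}\big)\Big)\le C(n+\vartheta\sigma^2).$$
By (8), the same bound holds for $\mathbb E\|\hat x_n\|^2=s^2+\sum_t\mathbb E\|y_t\|^2$. Finally,
$$\vartheta\sigma^2\le\sigma^2\sqrt M/q+n\delta^{-4}q^{-1/4}\le\sigma^2\sqrt M/q+n.\qquad■$$

**Proof of Theorem 2** Let $a=\theta/\|\theta\|$, with $a=0$ if $\theta=0$. This vector is $\mathcal F_n$-measurable. On $\mathcal G$, success implies $\langle a,x\rangle^2\ge\frac34\|x\|^2$. By (G2) and Lemma 8,
$$\mathbb E\langle a,x\rangle^2\le\mathbb E\|\hat x_n\|^2+2\delta^{-8}/q\le C\big(n+\sigma^2\sqrt M/q\big).$$
By (5), $\mathbb P(\|x\|^2<\sigma^2/2)\le C\delta$. Markov's inequality and $\sigma^2\ge c/\delta$ now give
$$\mathbb P(\mathcal G\text{ and success})\le C\big(n\delta+\sqrt M/q\big).$$
This holds for every seed, and hence on average over seeds. Since $\mathbb P(\mathcal G)\ge1/2$, some $X\in\mathcal G$ has success probability at most twice this bound. ■

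## Appendix F. Proof of the optimal iteration complexity

**Proof of Theorem 3(i)** Set $\kappa=K^{2p}$ and
$$q=\Big\lfloor\frac\tau{2\mu\kappa}\Big\rfloor=\big\lfloor wK^{1-2p}/2\big\rfloor.$$
The second hypothesis gives $q\le N$. For $K$ above an absolute constant, $\kappa\ge20$ and $q\ge w\ge K^{12}\ge\kappa^{14}$.

Given a $q\times q$ matrix $I\preceq A\preceq\kappa I$, take the Hessian $\mu A\oplus0$ and the linear term $(\mu b,0)$. The Hessian has trace at most $\tau/2$, so A1 holds. If $\tau\ge2N\mu$, use $\mu A\oplus\mu I$ instead, which satisfies A2. A function value and a gradient can both be computed from one product with $A$.

Suppose the algorithm makes $n\le cK^p$ iterations. With columns, $q\ge kK^{1/3}/4$, and it reads $M\le2nkq\le8cq^2$ entries of $A$. With entries, $q^2\ge mK^{2/5}/16$, and it reads $M\le nm\le16cq^2$.

Halving $\operatorname{dist}$ requires the first $q$ coordinates of the output to be within $\frac12\|A^{-1}b\|$ of $A^{-1}b$. By Theorem 2, for some $A$ this has probability at most $C_0(c+4\sqrt c)$. That is at most $1/4$ for small $c$. ■

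**Proof of Theorem 3(ii)** Use the notation of Appendix A, and put $\tilde y_i=\Pi_Sy_i$ and $G=\sum_i\tilde y_i\tilde y_i^T$. By (2) and two applications of Markov's inequality, with probability at least $3/4$,
$$|J|\le C\tau\log N/\lambda=Cw(K\log N)^{1-2p}.$$
Reading $A_{TT}$ then takes $O(1+|J|/k)$ iterations with columns, or $O(1+|J|^2/m)$ with entries. Both are $O((K\log N)^p)$.

Next, with probability at least $7/8$,
$$\lambda I+\sum_{i\in J}\pi_i^{-1}\tilde y_i\tilde y_i^T\succeq\tfrac12(G+\lambda I).$$
To see this, conjugate by $(G+\lambda I)^{-1/2}$. Each term with $0<\pi_i<1$ then has norm at most $1/(8\log(8N))$. The deterministic terms can be split into pieces that small, so the matrix Chernoff bound applies.

Testing this inequality on a vector $v$ in the range of $\Pi_T$ gives $v^TYY^Tv=v^TGv\le\lambda\|v\|^2$. The nonzero eigenvalues of $\nabla^2\phi$ are those of $\Pi_TYY^T\Pi_T$, so they lie in $[\mu,\lambda]$.

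A gradient of $\phi$ costs two gradients of $f$: one to find a minimizing $\xi$, and one to evaluate there. Conjugate gradients thus multiply the gap by at most $\varepsilon^2\mu/L$ within $O(\sqrt{\lambda/\mu}\,\log\frac L{\mu\varepsilon})$ iterations. Since $\sqrt{\lambda/\mu}=(K\log N)^p$ and
$$\tfrac\mu2\operatorname{dist}^2(\theta)\le f(\theta)-\min f\le\tfrac L2\operatorname{dist}^2(\theta),$$
the claim follows. ■
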